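# Independence Thresholds For The Inner And Outer Eigenvalues Of Complex Induced Ginibre Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of an $N\times N$ complex induced Ginibre matrix with integer rectangularity index $L\ge0$ concentrate on the ring $\sqrt L\le |z|\le\sqrt{N+L}$. For two circles in this ring, of radii $a\ge1$ and $b=a+d$ with $d\ge1$, the joint law of the eigenvalues in $\{|z|<a\}$ and in $\{|z|>b\}$ is compared with the product of its marginals. The squared Hellinger distance is $\min(1,be^{-2d^2})$ up to constants and powers of $d$, uniformly in $N$ and $L$. As $b$ goes to infinity, the two laws therefore pass from asymptotic singularity to agreement in total variation at $d=\sqrt{\frac12\log b}+o(1)$. For the eigenvalues that fall beyond the two edges of the ring, the transition occurs at $L\sim N^2/(2\log N)$. The moduli of these same eigenvalues are asymptotically independent in total variation if and only if $L=o(N^2)$.

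## 1. Introduction

The eigenvalues of Gaussian non-Hermitian matrices interact through a long-range logarithmic potential, yet distant parts of the spectrum are almost independent. This paper determines how distant the inner and outer parts must be.

Let $N\ge1$ and $L\ge0$ be integers. A complex induced Ginibre matrix $G$ has density proportional to $\det(G^\dagger G)^L\exp(-\operatorname{Tr}G^\dagger G)$ on the $N\times N$ complex matrices [7]. The complex Ginibre ensemble is the case $L=0$. Set
$$
\phi_k(z)=\frac{z^ke^{-|z|^2/2}}{\sqrt{\pi k!}},\qquad \mathcal I=\{L,\dots,N+L-1\}.
$$
The eigenvalues have joint density $\frac1{N!}|\det(\phi_k(z_j))_{k\in\mathcal I,\,j\le N}|^2$. Their set $X$ is a determinantal point process with kernel
$$
K(z,w)=\sum_{k\in\mathcal I}\phi_k(z)\overline{\phi_k(w)}.
$$

Rider [15] obtained the Gumbel law for the spectral radius when $L=0$. Byun and Seo [6] obtained the local kernels and the laws of both extreme moduli for thin rings, where $L$ is of order $N^2$. Auster [2] studies the asymptotic independence of the minimum modulus and the spectral radius, including rings with $L$ growing as a power of $N$. That work suggests the question considered here. *How thin can the ring be before its two edges, regarded as whole point configurations, cease to be independent?*

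More generally, let
$$
\max(1,\sqrt L)\le a<b\le\sqrt{N+L},\qquad d=b-a, \tag{1}
$$
and put $A=\{|z|<a\}$, $B=\{|z|>b\}$ and $X_\Omega=X\cap\Omega$. Let $\mathbb P$ be the law of $(X_A,X_B)$ and $\mathbb Q$ the product of its marginals. Dependence is measured by
$$
\beta=\sup_E|\mathbb P(E)-\mathbb Q(E)|,\qquad H^2=1-\int\sqrt{\mathrm d\mathbb P\,\mathrm d\mathbb Q},
$$
which satisfy $H^2\le\beta\le\sqrt2H$. When $\beta\to0$, no test can tell whether the inner and outer eigenvalues came from one matrix or from two independent matrices. When $\beta\to1$, a single sample suffices.

The closest earlier estimate is the covariance inequality of Poinas, Delyon and Lavancier [14]. It bounds $|\mathbb P(E)-\mathbb Q(E)|$, for product events $E$, by $\int_A\int_B|K|^2$. For $d\ge1$ this integral is $be^{-d^2}$ up to constants and powers of $d$, so it becomes small at $d\approx\sqrt{\log b}$. Poinas [13] bounds $\beta$ for bounded sets in terms of correlation functions, and Bufetov [4] bounds correlations of multiplicative functionals. At zero separation, Ghosh and Peres [8] proved that the infinite Ginibre process outside a disk determines the number of points inside.

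The result below replaces $be^{-d^2}$ by $\sqrt b\,e^{-d^2}$, again up to powers of $d$, and applies to all events. A matching lower bound for $H$ shows that the true threshold is $\sqrt{\frac12\log b}$. The gain comes from a determinant formula for $\mathrm d\mathbb P/\mathrm d\mathbb Q$, whose first-order term has mean zero. The main difficulty is to control the second-order term, because the restrictions of $K$ to $A$ and $B$ may have many eigenvalues very close to $1$.

Section 2 sets out the methods. Section 3 gives the results for general circles, for the edges of the ring and for the moduli. Section 4 concludes. The upper bound is proved in Appendix A.

## 2. Methods

The letters $c,C$ denote positive absolute constants that may change from line to line, and $D(w,r)$ is an open disk. Let $\Gamma_k$ be a Gamma variable with shape $k+1$ and rate $1$, and $\mathrm{Po}(s)$ a Poisson variable with mean $s$. Define
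$$
p_k=\int_A|\phi_k|^2=P(\mathrm{Po}(a^2)>k),\qquad q_k=\int_B|\phi_k|^2=P(\mathrm{Po}(b^2)\le k).
$$
Sequences indexed by $\mathcal I$ are identified with diagonal matrices.

The following standard facts are used.

* The squared moduli of $X$ have the law of a set of independent variables $\Gamma_k$, $k\in\mathcal I$ (Kostlan's theorem [11, 10]).
* The mean of a Poisson variable is a median whenever it is an integer.
* By Chernoff's bound, $P(\mathrm{Po}(x^2)\le y^2)\le e^{-(x-y)^2}$ for $0\le y\le x$, and $P(\mathrm{Po}(x^2)\ge y^2)\le e^{-(x-y)^2}$ for $y\ge x\ge 0$.

Let $V$ be the span of $\phi_k$, $k\in\mathcal I$. For $f\in V$, the function $u\mapsto|f(u)|^2e^{|u-z|^2}$ is the squared modulus of an entire function. Hence
$$
|f(z)|^2\le r^{-2}\int_{D(z,r)}|f|^2,\qquad 0<r\le1. \tag{2}
$$

Let $K_\infty$ be the projection onto the closed span of all $\phi_k$, $k\ge0$. Then $K\le K_\infty$ as operators, and $K(z,z)\le K_\infty(z,z)=1/\pi$. For each $w$, the functions $\phi_k(z-w)e^{i\operatorname{Im}(z\bar w)}$ form another orthonormal basis of this closed span. Thus, for bounded $g\ge1$ equal to $1$ outside a bounded set, monotonicity of Fredholm determinants gives
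$$
E\prod_{z\in X}g(|z-w|^2)\le\prod_{k\ge0}Eg(\Gamma_k). \tag{3}
$$

**Lemma 1.** *For $0<a<b$ and $k\ge0$, put*
$$
\epsilon_k(a,b)=\frac{p_kq_k}{(1-p_k)(1-q_k)}.
$$
*Then $p_kq_k\le e^{-d^2}$ and $\epsilon_k\le4e^{-d^2}$. If $d\ge1$, then $\sum_k\sqrt{\epsilon_k}\le6bd\,e^{-d^2/2}$.*

*Proof.* With $u=b/a$, Markov's inequality gives $p_k\le u^{-k}e^{a^2(u-1)}$ and $q_k\le u^ke^{b^2(1/u-1)}$. The product of these bounds is $e^{-d^2}$.

There are at most $2bd$ indices with $a^2<k<b^2-1$. For these, the median property gives $p_k,q_k\le\frac12$, so $\epsilon_k\le4e^{-d^2}$.

For the other indices, use $p_k+q_k\le1$, compare the Poisson sums term by term, and apply $\log x\le x-1$. This gives
$$
\begin{aligned}
\epsilon_k&\le\frac{q_k}{1-p_k}\le e^{a^2-b^2}u^{2k}\le e^{-d^2}u^{-2(a^2-k)} &&(k\le a^2),\\
\epsilon_k&\le\frac{p_k}{1-q_k}\le e^{b^2-a^2}u^{-2(k+1)}\le e^{-d^2}u^{-2(k+1-b^2)} &&(k\ge b^2-1).
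\end{aligned}
$$
Each of these two ranges contributes at most $(b/d)e^{-d^2/2}$ to $\sum_k\sqrt{\epsilon_k}$. ∎

The next lemma is a uniform form of the quartic tail of the minimum modulus [9, 2].

**Lemma 2.** *If $D(w,2r)\subset\{\sqrt L\le|z|\le\sqrt{N+L}\}$, then $P(X\cap D(w,r)=\emptyset)\le Ce^{-cr^4}$.*

*Proof.* For $z\in D=D(w,r)$,
$$
\pi(K_\infty-K)(z,z)=P(\mathrm{Po}(|z|^2)\notin\mathcal I)\le2e^{-r^2}.
$$
The restrictions of the two operators to $D$ therefore differ by at most $2r^2e^{-r^2}$ in norm. The restriction of $K_\infty$ has eigenvalues $P(\Gamma_k<r^2)$, which are at least $1-e^{-r^2/4}$ for $k\le r^2/4$. For large $r$, the hole probability $\det(1-K|_D)$ is thus at most $(e^{-r^2/4}+2r^2e^{-r^2})^{r^2/4}$. Bounded $r$ is covered by the constant $C$. ∎

Let $\Omega$ be one of $A$, $B$, $A\cup B$, and put $t_k=\int_\Omega|\phi_k|^2<1$. For a configuration $\xi=\{x_1,\dots,x_n\}\subset\Omega$, let $\Phi$ be the $N\times n$ matrix with entries $\overline{\phi_k(x_i)}$. The $\phi_k$ are orthogonal on $\Omega$. The Janossy formula for determinantal processes [16] therefore says that $X_\Omega$ has density
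$$
j_\Omega(\xi)=\det(1-t)\det\big(\Phi^\dagger(1-t)^{-1}\Phi\big) \tag{4}
$$
with respect to $\sum_n\frac1{n!}\mathrm d^2x_1\cdots\mathrm d^2x_n$.

Let $\Pi_\Omega$ be the orthogonal projection of $\mathbb C^{\mathcal I}$ onto the range of $(1-t)^{-1/2}\Phi$, and define
$$
\Xi_\Omega=(1-t)^{-1/2}(\Pi_\Omega-t)(1-t)^{-1/2}.
$$
Both matrices are functions of the configuration in $\Omega$ alone.

**Lemma 3.** *The likelihood ratio $\mathcal L=j_{A\cup B}/(j_Aj_B)$ satisfies*
$$
\mathcal L=\det(1-\Xi_A\Xi_B)\qquad\mathbb Q\text{-almost surely.}
$$
*Moreover, $E\,\Pi_\Omega(k,k)=t_k$.*

The second assertion is a case of the martingale property of conditional kernels [3, 5]. A direct proof is included.

*Proof.* Let $M_\Omega=1-t+s\Phi\Phi^\dagger$. As $s\to\infty$,
$$
s^{-n}\det M_\Omega\to j_\Omega(\xi),\qquad 1-M_\Omega^{-1}\to\Xi_\Omega.
$$
Since $M_{A\cup B}=M_A+M_B-1$,
$$
M_A^{-1}M_{A\cup B}M_B^{-1}=1-(1-M_A^{-1})(1-M_B^{-1}).
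$$
Taking determinants and letting $s\to\infty$ proves the first assertion.

By Cramer's rule, $1-\Xi_\Omega(k,k)=j^{(k)}_\Omega/j_\Omega$, where $j_\Omega^{(k)}$ is the probability density (4) for the index set $\mathcal I\setminus\{k\}$. The density $j_\Omega$ is positive at almost every configuration of at most $N$ points, so this ratio has mean one. Hence $E\,\Xi_\Omega(k,k)=0$. ∎

Lower bounds come from comparing inner and outer counts sector by sector. Write $n(U)=\#(X\cap U)$.

**Lemma 4.** *Let $A_1,\dots,A_J\subset A$ and $B_1,\dots,B_J\subset B$ be pairwise disjoint. Suppose that $En(A_j\cup B_j)\le1$ and $\int_{A_j}\int_{B_j}|K|^2\ge v\geq 0$ for all $j$. Then*
$$
1-H^2\le(1+cJv^2)^{-1/2}.
$$

*Proof.* Put $U_j=A_j\cup B_j$ and
$$
S=\sum_jS_j,\qquad S_j=(n(A_j)-En(A_j))(n(B_j)-En(B_j)).
$$
Then $E_{\mathbb Q}S=0$ and $m_0:=E_{\mathbb P}S\le-Jv$.

Under either law, the configuration in $A\cup B$ is determinantal. Under $\mathbb Q$, its kernel is $K$ with the blocks between $A$ and $B$ set to zero. By Hadamard's inequality the factorial moments of $n(U_j)$ are at most $1$, so $ES_j^2\le C$ under either law.

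For $i\ne j$, expand $\operatorname{Cov}(S_i,S_j)$ in correlation functions of order at most four, and expand these as sums over permutations. Only permutations that connect $U_i$ with $U_j$ remain, and each contains at least two kernel factors between these sets. Divide every factor $K(z,w)$ by $\sqrt{K(z,z)K(w,w)}$, so that it has modulus at most $1$. Apply $2|xy|\le|x|^2+|y|^2$ to two connecting factors, and integrate against the one-point densities. Since $En(U_j)\le1$, this gives
$$
|\operatorname{Cov}(S_i,S_j)|\le C\int_{U_i}\int_{U_j}|K|^2.
$$
As $\int|K(z,w)|^2\mathrm d^2w=K(z,z)$, it follows that $\operatorname{Var}S\le CJ$ under either law.

The last step is the mean–variance bound for the Hellinger distance (see [12]). Let $f,g$ be the square roots of the densities of $\mathbb P,\mathbb Q$, and let $h=\langle f,g\rangle=1-H^2$. Then
$$
-m_0h=\langle(S-m_0)f,\,g-hf\rangle-\langle Sg,\,f-hg\rangle.
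$$
Therefore $Jvh\le C\sqrt J\sqrt{1-h^2}$, which is the claim. ∎

## 3. Results

### 3.1. Independence across an annulus for the complex Ginibre and complex induced Ginibre ensembles

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all integers $N\ge1$, $L\ge0$ and all radii satisfying (1) with $d\ge1$,*
$$
1-\big(1+c\,d^{-6}\,b\,e^{-2d^2}\big)^{-1/2}\ \le\ H^2\ \le\ C\,d^C\,b\,e^{-2d^2}.
$$

*Proof of the lower bound.* Divide the plane into $J=\lceil C_2b\rceil$ equal sectors, where $C_2\ge1$ is an absolute constant chosen below. Let $A_j$ and $B_j$ be the intersections of the $j$-th sector with
$$
\{a-\tfrac1{4d}<|z|<a\}\qquad\text{and}\qquad\{b<|z|<b+\tfrac1{4d}\}.
$$
Then $En(A_j\cup B_j)\le b/J\le1$. Since $b\le2ad$, the two areas are at least $cd^{-2}$ and $cd^{-1}$, respectively.

For $z\in A_j$ and $w\in B_j$, put $s=|z||w|$ and $\theta=\arg(z\bar w)$, and let $\nu$ be Poisson with mean $s$. Then
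$$
|K(z,w)|=\pi^{-1}e^{-(|w|-|z|)^2/2}\,\big|E[e^{i\theta(\nu-s)};\,\nu\in\mathcal I]\big|.
$$
Here $s\ge a^2\ge1$ and $b^2-s\ge\frac34b\ge\frac34\max(2,\sqrt s)$. Hence $\mathcal I$ contains every integer in $[s,s+\frac34\max(2,\sqrt s))$. By the central limit theorem for large $s$, and directly for bounded $s$, this gives $P(\nu\in\mathcal I)\ge c_0$ for an absolute $c_0>0$.

The expectation above thus has modulus at least $c_0-|\theta|\sqrt s\ge c_0-2\pi/C_2$. Take $C_2=4\pi/c_0$. As $(|w|-|z|)^2\le d^2+2$, Lemma 4 applies with $v=cd^{-3}e^{-d^2}$. ∎

The upper bound is proved in Appendix A.

**Corollary 6.** *There is an absolute constant $C_0$ such that, along any sequence satisfying (1) with $d\ge1$ and $b\to\infty$,*
$$
\beta\longrightarrow
\begin{cases}
0&\text{if }2d^2\ge\log b+C_0\log\log b,\\
1&\text{if }2d^2\le\log b-4\log\log b.
\end{cases}
$$

*Proof.* Use $H^2\le\beta\le\sqrt2H$. In the first case, take $C_0=C$ and note that $d^Ce^{-2d^2}$ is eventually decreasing. In the second, $d^{-6}be^{-2d^2}\ge\log b$. ∎

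**Remark 3.1.** Theorem 5 also holds for the infinite Ginibre process, with kernel $K_\infty$, for all $a,d\ge1$. The proof of the lower bound is unchanged. For the upper bound, let $N\to\infty$ with $L=0$ and use the lower semicontinuity of $H$ under weak convergence.

### 3.2. Independence of the inner and outer edges for the complex induced Ginibre ensemble

For the rest of Section 3, let $L\ge1$, $a=\sqrt L$ and $b=\sqrt{N+L}$. Thus $X_A$ consists of the eigenvalues in the central hole, and $X_B$ of those outside the ring. Whenever these sets are non-empty, they contain the eigenvalues of minimum and maximum modulus, respectively.

For $L=\alpha N$ with fixed $\alpha>0$, Theorem 5 gives the exact exponential rate of independence,
$$
H^2=\exp\big(-2N(\sqrt{1+\alpha}-\sqrt\alpha)^2+O(\log N)\big).
$$
Independence persists for much larger $L$ and then fails abruptly.

**Theorem 7.** *There is an absolute constant $C_1$ with the following property. Let $L=L_N\ge1$ be integers, and put $\eta_N=C_1\log\log N/\log N$. As $N\to\infty$, the eigenvalues beyond the two edges satisfy*
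$$
\beta\longrightarrow
\begin{cases}
0&\text{if }L\le(1-\eta_N)\dfrac{N^2}{2\log N},\\[2mm]
1&\text{if }L\ge(1+\eta_N)\dfrac{N^2}{2\log N}.
\end{cases}
$$

*Proof.* Note that $N/(2b)\le d\le N/(2a)$. In the first case, for large $N$, one has $\sqrt N\le b\le N$ and
$$
2d^2\ge\frac{N^2}{2(N+L)}\ge\log N+\tfrac12C_1\log\log N.
$$
Corollary 6 applies if $C_1\ge2C_0$.

In the second case, for large $N$,
$$
2d^2\le\log N-\tfrac12C_1\log\log N,\qquad b\ge N/\sqrt{2\log N}.
$$
If $C_1\ge8$, then $d^{-6}be^{-2d^2}\to\infty$, and Theorem 5 settles every subsequence with $d\ge1$.

It remains to treat subsequences on which $d$ is bounded. On these $a\to\infty$, and the central limit theorem gives a constant $c_1>0$ such that, for large $N$ and all $k\in\mathcal I$,
$$
p_k\ge P(\mathrm{Po}(a^2)\ge b^2)\ge c_1,\qquad q_k\ge P(\mathrm{Po}(b^2)\le a^2)\ge c_1. \tag{5}
$$
Take $J=4N$ equal sectors, and let $A_j,B_j$ be their intersections with $A,B$. Then $En(A_j\cup B_j)\le\frac14$.

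Since $|\phi_{k+1}(z)/\phi_k(z)|^2=|z|^2/(k+1)$, the modulus $|\phi_k|$ decreases with $k\in\mathcal I$ on $A$ and increases on $B$. For $z\in A_j$ and $w\in B_j$, the arguments of the terms of $K(z,w)$ lie in an arc of length $\pi/2$. Consequently,
$$
|K(z,w)|^2\ge\tfrac12N^2|\phi_{N+L-1}(z)|^2|\phi_L(w)|^2.
$$
Lemma 4 applies with $v=c_1^2/32$, so $H^2\to1$. ∎

### 3.3. Eigenvalues and their moduli. A comparison

Let $\beta_{\rm rad}$ be defined as $\beta$, with $X_A$ and $X_B$ replaced by their sets of moduli.

**Theorem 8.** *For integers $N,L\ge1$, $a=\sqrt L$ and $b=\sqrt{N+L}$, one has $\beta_{\rm rad}\le Ce^{-d^2/2}$. As $N\to\infty$, $\beta_{\rm rad}\to0$ if and only if $L=o(N^2)$.*

*Proof.* The bound is trivial for $d<2$, so let $d\ge2$. The median property gives $p_k,q_k\le\frac12$ on $\mathcal I$. Together with $p_kq_k\le e^{-4}$, this gives $1-p_k-q_k\ge\frac14$.

Write $*$ for independent superposition of laws on finite configurations, $\|\cdot\|$ for the total variation norm, and $\delta$ for the law of the empty configuration. Let $\nu_k$ and $\nu_k'$ be the laws of the single point $\sqrt{\Gamma_k}$, conditioned to lie below $a$ and above $b$, respectively. By Kostlan's theorem, the joint law and the product law are the convolutions over $k\in\mathcal I$ of, respectively,
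$$
\begin{aligned}
\mu_k&=\delta+p_k(\nu_k-\delta)+q_k(\nu_k'-\delta),\\
\tilde\mu_k&=\big(\delta+p_k(\nu_k-\delta)\big)*\big(\delta+q_k(\nu_k'-\delta)\big).
\end{aligned}
$$
Replacing one factor at a time gives
$$
\beta_{\rm rad}\le\sum_kp_kq_k\,\Big\|(\nu_k-\delta)*\mathop{*}_{l<k}\tilde\mu_l\Big\|\,\Big\|(\nu_k'-\delta)*\mathop{*}_{l>k}\mu_l\Big\|.
$$

The two norms are estimated by the usual binomial smoothing argument. For $l<k$, monotonicity of $|\phi_k|$ on $A$ gives $p_l\nu_l\ge p_k\nu_k$. Hence $\tilde\mu_l\ge\frac{p_k}2\cdot\frac{\nu_k+\delta}2$. The convolution over $l<k$ is therefore a mixture of laws containing the factor $(\frac{\nu_k+\delta}2)^{*n}$, where $n$ is binomial with parameters $k-L$ and $p_k/2$. By unimodality of the binomial coefficients,
$$
\Big\|(\nu_k-\delta)*\Big(\frac{\nu_k+\delta}2\Big)^{*n}\Big\|\le2^{1-n}\binom n{\lfloor n/2\rfloor}\le\frac C{\sqrt{n+1}}.
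$$
Also $E(n+1)^{-1}\le2/((k-L+1)p_k)$. The first norm is thus at most $C((k-L+1)p_k)^{-1/2}$.

Similarly, $\mu_l\ge\frac{q_k}2\cdot\frac{\nu_k'+\delta}2$ for $l>k$, and the second norm is at most $C((N+L-k)q_k)^{-1/2}$. By Lemma 1,
$$
\beta_{\rm rad}\le Ce^{-d^2/2}\sum_{i=1}^N\frac1{\sqrt{i(N+1-i)}}\le Ce^{-d^2/2}.
$$

If $L=o(N^2)$, then $d\to\infty$ and $\beta_{\rm rad}\to0$. Otherwise, $d$ is bounded along a subsequence, and (5) holds there. The pair $(n(A),n(B))$ is a sum of $N$ independent bounded vectors, and its components have covariance $-\sum p_kq_k\le-c_1^2N$. After centring and division by $\sqrt N$, it converges along a further subsequence to a Gaussian vector with non-zero covariance between its components. Hence $\beta_{\rm rad}\not\to0$. ∎

## 4. Conclusions

For integer $L$ and annuli of width at least one inside the ring, the inner and outer eigenvalues become independent at the width
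$$
d=\sqrt{\tfrac12\log b}+O\Big(\frac{\log\log b}{\sqrt{\log b}}\Big).
$$
The two edges of the induced Ginibre ring have two distinct thresholds. In the range $(1+\eta_N)N^2/(2\log N)\le L=o(N^2)$, the inner and outer moduli are asymptotically independent, while the joint law of the eigenvalues is asymptotically singular to the product law. Detecting the dependence in this range requires the arguments of the eigenvalues.

The exact power of $d$ in Theorem 5 and the limit of $\beta$ inside the transition window are not determined here. Non-integer $L$ is not covered, because the proof uses $K\le K_\infty$.

## Appendix A. Proof of the upper bound in Theorem 5

For $C$ large enough, the bound is trivial unless
$$
d\ge3\qquad\text{and}\qquad b\le e^{2d^2}. \tag{6}
$$
These conditions are assumed throughout.

Put $\ell=1/d$ and let $\Omega$ be $A$ or $B$. Let $\mathcal C$ be the circle at distance $\ell$ from $\Omega$. Its radius is $\sigma=a+\ell$ or $\sigma=b-\ell$, respectively.

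### A.1. Negative moments of the conditional intensity

Given $X_\Omega=\xi$, the remaining eigenvalues have the original joint density, with $\xi$ held fixed, restricted to $\Omega^c$ and normalised. They form the determinantal projection process of
$$
V_\xi=\{f\in V:\ f|_\xi=0\}\subset L^2(\Omega^c).
$$
Let $\lambda(w)$ be its intensity, that is, the diagonal of the reproducing kernel of $V_\xi$.

For $w\in\mathcal C$, let $\rho(w)$ be the distance from $w$ to $X\setminus\Omega$. If $r\le d/2$, then $D(w,r)$ contains a disk of radius $r/2$ lying in $\{a\le|z|\le b\}$. Lemma 2 and monotonicity in $r$ give
$$
P(\rho(w)\ge r)\le Ce^{-cr^4},\qquad0\le r\le d. \tag{7}
$$
Define the rotation-invariant events
$$
\mathcal E=\{\rho(w)<d\text{ for all }w\in\mathcal C\},\qquad \mathcal G_\Omega=\{P(\mathcal E\mid X_\Omega)\ge\tfrac12\}.
$$
The function $\rho$ is $1$-Lipschitz. A union bound over at most $7b$ points of $\mathcal C$ therefore gives
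$$
P(\mathcal G_\Omega^c)\le2P(\mathcal E^c)\le Cbe^{-cd^4}. \tag{8}
$$

**Lemma 9.** *For every integer $m\ge1$ and every $w\in\mathcal C$,*
$$
E[\lambda(w)^{-m};\mathcal G_\Omega]\le C_md^{8m^2},
$$
*where $C_m$ depends only on $m$.*

*Proof.* **Moving one eigenvalue.** Let $\Lambda_j(z)$ be the factor by which the joint density changes when $z_j$ is replaced by $z$:
$$
\Lambda_j(z)=\Big|\frac z{z_j}\Big|^{2L}e^{|z_j|^2-|z|^2}\prod_{i\ne j}\Big|\frac{z-z_i}{z_j-z_i}\Big|^2.
$$
For $\kappa\ge0$, Fubini's theorem gives
$$
E\sum_j\kappa(z_j)\Lambda_j(z)=K(z,z)\int\kappa. \tag{9}
$$
This use of weighted Lagrange polynomials follows Ameur [1]. If $\kappa$ is supported in $\Omega^c$ and $z\in\Omega^c$, the same identity holds conditionally on $X_\Omega$, with $\lambda(z)$ in place of $K(z,z)$.

Take $\kappa(z)=\pi^{-1}e^{-|z-w|^2}1_{\Omega^c}(z)$, whose integral is at most $1$. On $\mathcal E$, keep only the term of the eigenvalue $z_*\in\Omega^c$ nearest to $w$. With $\rho=\rho(w)$, this gives
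$$
\lambda(w)\ge E[Z1_{\mathcal E}\mid X_\Omega],\qquad Z=\pi^{-1}e^{-\rho^2}\Lambda_*(w).
$$
By Hölder's inequality,
$$
P(\mathcal E\mid X_\Omega)^{m+1}\le E[Z1_{\mathcal E}\mid X_\Omega]^m\,E[Z^{-m}1_{\mathcal E}\mid X_\Omega].
$$
Therefore
$$
E[\lambda(w)^{-m};\mathcal G_\Omega]\le2^{m+1}E[Z^{-m};\mathcal E]. \tag{10}
$$

**A deterministic bound.** Work on the event $n-1\le\rho<n$, where $n$ is an integer with $1\le n\le d+1$, and put $R=9mn$. Write
$$
\Lambda_*(z)e^{|z-w|^2}=|h(z)|^2.
$$
Here $h$ is entire, and its zeros are the eigenvalues other than $z_*$, together with the origin with multiplicity $L$. Also $|h(z_*)|\ge1$ and $Z^{-1}=\pi|h(z_*)/h(w)|^2$.

Let $M$ be the supremum of $|h|^2$ on $D(w,R)$. Factor $h=h_0\prod_\zeta\psi_\zeta$ over the zeros in this disk, using the Blaschke factors
$$
\psi_\zeta(z)=\frac{R(z-\zeta)}{R^2-\overline{(\zeta-w)}(z-w)}.
$$
The function $u=\log(M/|h_0|^2)$ is non-negative and harmonic in the disk, with $u(z_*)\le\log M$. By Harnack's inequality,
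$$
\log\Big|\frac{h_0(z_*)}{h_0(w)}\Big|^2=u(w)-u(z_*)\le\frac{2\rho}{R-\rho}\,u(z_*)\le\frac{\log M}{4m}.
$$

Every Blaschke factor satisfies $|\psi_\zeta(z_*)/\psi_\zeta(w)|\le R/|\zeta-w|$. If $\zeta$ is an eigenvalue with $|\zeta-w|<\ell$, then $\zeta\notin\Omega$, so $\rho\le|\zeta-w|$. In that case the same ratio is at most $4\le R/\ell$.

The zero at the origin matters only if $|w|<R$. Since $L\le|w|^2$, it then contributes at most $(R^2/|w|^2)^L\le e^{R^2}$ to $|h(z_*)/h(w)|^2$. Altogether,
$$
Z^{-m}\le\pi^me^{mR^2}M^{1/4}W^{1/4}, \tag{11}
$$
where
$$
W=\prod_{z\in X}g(|z-w|^2),\qquad g(s)=\max\Big\{1,\frac{R^2}{\max(s,\ell^2)}\Big\}^{4m}.
$$

**Expectations.** By (2), $M\le e^{R^2}\int_{D(w,R+1)}\Lambda_*$. Identity (9) with $\kappa=1_{D(w,n)}$ then gives
$$
E[M;\rho<n]\le\pi n^2(R+1)^2e^{R^2}.
$$

To bound $EW$, use (3). For $k<4m$, one has $Eg(\Gamma_k)\le(Rd)^{8m}$. For $k\ge4m$,
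$$
Eg(\Gamma_k)\le1+\frac{R^{8m}}{k!}\int_0^{R^2}s^{k-4m}e^{-s}\,\mathrm ds\le1+\min\Big(R^{8m},\frac{R^{2k+2}}{k!}\Big).
$$
Use the first entry of the minimum for $k\le10R^2$. For larger $k$, the second entry is at most $k(e/10)^k$, which is summable. Hence $EW\le d^{32m^2}e^{C_mn^3}$.

Apply Hölder's inequality to (11) with exponents $4,4,2$, and use (7):
$$
E[Z^{-m};\,n-1\le\rho<n]\le d^{8m^2}\exp\big(C_mn^3-c(n-1)^4\big).
$$
Summing over $n$ and using (10) completes the proof. ∎

### A.2. An interpolation estimate

Let $\Omega'$ be the $2\ell$-neighbourhood of $\Omega$, and put $t_k'=\int_{\Omega'}|\phi_k|^2$.

**Lemma 10.** *On $\mathcal G_\Omega$ there is a random matrix $Y_\Omega\ge0$ such that*
$$
t'^{-1/2}\,\Pi_\Omega\,t'^{-1/2}\le2+Y_\Omega,
$$
*and $E[\operatorname{Tr}Y_\Omega^m;\mathcal G_\Omega]\le C_md^{C_m}b$ for every integer $m\ge2$.*

*Proof.* The functions $e_k=\phi_k/\sqrt{1-t_k}$ form an orthonormal basis of $V\subset L^2(\Omega^c)$. Identify $x\in\mathbb C^{\mathcal I}$ with $f=\sum x_ke_k$. The null space of $\Pi_\Omega$ is then $V_\xi$, where $\xi=X_\Omega$. Thus $\|\Pi_\Omega x\|\le\|g\|_{L^2(\Omega^c)}$ for every $g\in V$ that agrees with $f$ on $\xi$. Such a $g$ is constructed by a variant of Hermite's contour formula.

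On $\mathcal G_\Omega$, the configuration $\xi$ has fewer than $N$ points, so $\lambda$ is continuous and positive on $\mathcal C$. Let $F_w$ be the reproducing kernel of $V_\xi$ at $w$, divided by $\lambda(w)$. Then
$$
F_w|_\xi=0,\qquad F_w(w)=1,\qquad\|F_w\|^2_{L^2(\Omega^c)}=1/\lambda(w).
$$
For $\varphi\in L^2(\mathcal C)$ and $z\notin\mathcal C$, define
$$
T\varphi(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\varphi(w)F_w(z)}{z-w}\,\mathrm dw.
$$
The function $f(w)F_w-f$ belongs to $V$ and vanishes at $w\ne0$, so its quotient by $z-w$ also belongs to $V$. Integrating in $w$ shows that
$$
g_0=Tf+f1_{\{|z|<\sigma\}}
$$
coincides off $\mathcal C$ with an element of $V$. Take $g=g_0$ if $\Omega=A$, and $g=f-g_0$ if $\Omega=B$. In both cases $g=f$ on $\xi$, and
$$
\|\Pi_\Omega x\|^2\le2\int_{\Omega'\setminus\Omega}|f|^2+2\|Tf\|^2_{L^2(\Omega^c)}.
$$

By orthogonality and by (2),
$$
\int_{\Omega'\setminus\Omega}|f|^2=\sum_k\frac{t_k'-t_k}{1-t_k}|x_k|^2\le\sum_kt_k'|x_k|^2,
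\qquad
\oint_{\mathcal C}|f|^2|\mathrm dw|\le Cd\int_{\Omega'\setminus\Omega}|f|^2.
$$
The map $\iota:y\mapsto\sum_kt_k'^{-1/2}y_ke_k|_{\mathcal C}$ therefore satisfies $\|\iota\|^2\le Cd$. The matrix inequality holds with $Y_\Omega=2\iota^\dagger T^\dagger T\iota$, where $T$ is viewed as an operator from $L^2(\mathcal C)$ to $L^2(\Omega^c)$. Moreover,
$$
\operatorname{Tr}Y_\Omega^m\le(Cd)^m\operatorname{Tr}(T^\dagger T)^m.
$$

Put $\gamma(w,w')=\log(1+1/|w-w'|)$. The integral kernel of $T^\dagger T$ is bounded in modulus by
$$
\int_{\Omega^c}\frac{|F_w(z)F_{w'}(z)|}{|z-w||z-w'|}\,\mathrm d^2z\le\frac{Cd^2\,\gamma(w,w')}{\sqrt{\lambda(w)\lambda(w')}}. \tag{12}
$$
To prove (12), split the integral into two parts.

* Where $z$ is at distance at least $\ell/2$ from both $w$ and $w'$, the denominator is at least $\frac14\ell^2\max(1,|w-w'|)$. The Cauchy–Schwarz inequality gives the required bound.
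* Elsewhere $D(z,\ell/2)\subset\Omega^c$, so (2) bounds the numerator by $4d^2(\lambda(w)\lambda(w'))^{-1/2}$. The integral of $|z-w|^{-1}|z-w'|^{-1}$ over $D(w,1)\cup D(w',1)$ is at most $C\gamma(w,w')$.

Now
$$
\oint_{\mathcal C}\gamma(w,w')|\mathrm dw'|\le C\log b,\qquad\oint_{\mathcal C}\gamma(w,w')^2|\mathrm dw'|\le C.
$$
The operator with kernel $\gamma$ thus has norm at most $C\log b$ and squared Hilbert–Schmidt norm at most $Cb$. In particular, $T$ is bounded and $T^\dagger T$ is Hilbert–Schmidt.

Write $\operatorname{Tr}(T^\dagger T)^m$ as a cyclic integral over $w_1,\dots,w_m$ and insert (12). Hölder's inequality and Lemma 9 give $E[\prod_i\lambda(w_i)^{-1};\mathcal G_\Omega]\le C_md^{8m^2}$. Hence
$$
E[\operatorname{Tr}(T^\dagger T)^m;\mathcal G_\Omega]\le C_md^{2m+8m^2}\,b\,(\log b)^{m-2}.
$$
Finally, $\log b\le2d^2$ by (6). ∎

### A.3. Completion of the proof

**Rescaling.** Write $p_k'$ and $q_k'$ for $t_k'$ when $\Omega=A$ and $\Omega=B$, respectively. Define
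$$
\tau_k=\Big(\frac{p_k'q_k'}{(1-p_k)(1-q_k)}\Big)^{1/4}.
$$
Then $\tau_k^4\le\epsilon_k(a+2\ell,b-2\ell)$. Since $d-4\ell\ge1$ and $(d-4\ell)^2\ge d^2-8$, Lemma 1 gives
$$
\max_k\tau_k^2\le Ce^{-d^2/2},\qquad\sum_k\tau_k^2\le Cbd\,e^{-d^2/2}. \tag{13}
$$
Put $\Delta_\Omega=\tau\sqrt{(1-t)/t'}$ and
$$
\widehat\Xi_\Omega=\Delta_\Omega\Xi_\Omega\Delta_\Omega=\tau\,t'^{-1/2}(\Pi_\Omega-t)\,t'^{-1/2}\tau.
$$
As $\Delta_A\Delta_B=1$, the matrices $\widehat\Xi_A\widehat\Xi_B$ and $\Xi_A\Xi_B$ are similar.

By Lemma 10, $-\tau^2\le\widehat\Xi_\Omega\le2\tau^2+\tau Y_\Omega\tau$ on $\mathcal G_\Omega$. The Schatten norm $\|\widehat\Xi_\Omega\|_m$ is therefore at most that of the right-hand matrix. With (13), this gives
$$
E\big[\|\widehat\Xi_\Omega\|_m^m;\mathcal G_\Omega\big]\le C_md^{C_m}\,b\,e^{-md^2/2},\qquad m\ge2. \tag{14}
$$

Let $\mathcal K_\Omega$ be the part of $\mathcal G_\Omega$ on which $\widehat\Xi_\Omega$ has operator norm at most $\frac12$. By (8), by (14) with $m=10$, and by (6),
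$$
\delta_0:=\max_\Omega P(\mathcal K_\Omega^c)\le Cd^Cbe^{-5d^2}\le Cd^Ce^{-3d^2}. \tag{15}
$$

**Expansion of the determinant.** On $\mathcal K=\mathcal K_A\times\mathcal K_B$, the eigenvalues $\omega_i$ of $\Xi_A\Xi_B$ have modulus at most $\frac14$. The inequalities of Schur and Hölder give
$$
\sum_i|\omega_i|^2\le\|\widehat\Xi_A\widehat\Xi_B\|_2^2\le\|\widehat\Xi_A\|_4^4+\|\widehat\Xi_B\|_4^4.
$$
By Lemma 3, on $\mathcal K$,
$$
-\log\mathcal L=-\sum_i\log|1-\omega_i|\le\operatorname{Tr}(\Xi_A\Xi_B)+\sum_i|\omega_i|^2.
$$
Use $H^2=1-E_{\mathbb Q}\sqrt{\mathcal L}$, the inequality $\sqrt x\ge1+\frac12\log x$ on $\mathcal K$, and (14) with $m=4$. This gives
$$
H^2\le2\delta_0+\tfrac12E_{\mathbb Q}[\operatorname{Tr}(\Xi_A\Xi_B);\mathcal K]+Cd^Cbe^{-2d^2}. \tag{16}
$$

**The first-order term.** Rotating a configuration by $\theta$ conjugates $\Xi_\Omega$ by $\operatorname{diag}(e^{-ik\theta})$ and preserves $\mathcal K_\Omega$. Thus $E[\Xi_\Omega;\mathcal K_\Omega]$ is diagonal. Call its entries $x_k$ for $\Omega=A$ and $y_k$ for $\Omega=B$. By independence under $\mathbb Q$, the expectation in (16) equals $\sum_kx_ky_k$.

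The variable $U=\Pi_A(k,k)$ lies in $[0,1]$ and has mean $p_k$, by Lemma 3. Since $(U-p_k)^+\le(1-p_k)U$,
$$
|E[U-p_k;\mathcal K_A]|=|E[U-p_k;\mathcal K_A^c]|\le\min\big(p_k(1-p_k),\delta_0\big).
$$
The same argument applies to $B$, so
$$
|x_k|\le\min\Big(p_k,\frac{\delta_0}{1-p_k}\Big),\qquad|y_k|\le\min\Big(q_k,\frac{\delta_0}{1-q_k}\Big).
$$
At least one of $p_k,q_k$ is at most $\frac12$. Hence $|x_ky_k|\le\min(p_kq_k,2\delta_0)\le\sqrt{2\delta_0\,p_kq_k}$. Lemma 1 and (15) now give
$$
\sum_k|x_ky_k|\le C\sqrt{\delta_0}\;bd\,e^{-d^2/2}\le Cd^Cbe^{-2d^2}.
$$
Substitution in (16) completes the proof of Theorem 5. ∎
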